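# Source Distinguishability below the Security Margin: the Exact Asymptotic Value of the Identification Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neyman–Pearson testing of two memoryless sources when an attacker may alter the output of the alternative source within an average distortion $L$. Barni and Tondi found the best false negative exponent, which is positive exactly when $L$ is below the security margin. We determine the error probability itself, allowing arbitrary tests. For finite sources of full support, and for equivalent sources on a compact space with a metric distortion, we obtain it up to a constant factor. The estimate is uniform from constant to exponentially small false positive levels. For almost all finite sources under the Hamming, $L_1$ or $L_2^2$ distortion, we obtain it at fixed level up to a factor $1+o(1)$. For arbitrary sources on a compact space and any continuous distortion we find the second-order term, which need not be Gaussian.

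## I. Introduction

A detector used in forensics or intrusion detection must expect its input to have been edited by someone who wants it to fail. The source identification game [2] models this situation. A defender decides whether a sequence of length $n$ comes from a source $P_X$, subject to a bound on the false positive probability. An attacker draws a sequence from $P_Y$ and modifies it, with per-letter distortion at most $L$, so as to have it accepted.

Barni and Tondi [1] analyzed this game for finite alphabets and tests based on types. Their main theorem [1, Theorem 3] lets the false positive exponent tend to zero and identifies the limit of the false negative exponent as

$$\varepsilon_0(L)=\min\{\mathcal D(P\|P_Y):\ \mathrm{EMD}(P,P_X)\le L\}.\tag{1}$$

Here EMD is the optimal transport cost. The exponent is positive when $L$ is below the *security margin* $\mathcal{SM}=\mathrm{EMD}(P_Y,P_X)$.

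Exponents have since been found for attacks under both hypotheses [3], corrupted training data [4] and tests with abstention [5]; see also the monograph [6]. Optimal adversarial risk is tied to Strassen's transport problem [7]. For that problem Yu obtained exponents on Polish spaces, together with moderate deviation and central limit theorems as $L$ approaches the margin [8], [9]. To our knowledge, for a fixed $L$ below the margin, these works determine only the exponential rate.

### A. Contribution

Much more is known when there is no attacker. Strassen's expansion of Stein's lemma [10] extends to the constant term [11], and the polynomial prefactor at exponentially small levels is also known [12], [13]. These results use the fact that the log-likelihood ratio is a sum of independent terms. A distortion budget shared by all the letters removes that structure. We prove the following.

1. We determine the false negative probability up to a constant factor (Theorem 1, Section IV). This yields a strong converse for (1), the dispersion, the third-order term $\frac12\log n$, and the prefactor at exponentially small levels.
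2. For generic finite sources we determine the probability up to a factor $1+o(1)$ (Theorem 2, Section V). The constant contains an explicit term that is absent from the classical expansion.
3. With no assumption on the supports, we determine the second-order term (Theorem 3, Section VI). Two examples show that both its Gaussian form and the coefficient $\frac12$ can then fail.

The transport viewpoint is due to [1]. Lemma 1 is a constrained form of a known duality between entropy and transport [14]–[16], which we prove in the form we need. For the Hamming distortion, its potential is a clipped log-likelihood ratio of the kind introduced by Huber [17]. The tilting estimates follow the classical pattern of [12], [13]. The new ingredients are the two attacks that give the lower bounds, the property of optimal couplings on which they rest (Lemma 2), and the corrected test of Section V.

Sections II and III set up the problem, Sections IV–VI contain the theorems, and Section VII concludes. The auxiliary proofs are in the Appendix.

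## II. Notations and definitions

The alphabet $\mathcal X$ is a compact metric space, possibly finite. The distortion $d:\mathcal X^2\to[0,\Delta]$ is continuous, with $d(x,x)=0$, and $d_n(y^n,z^n)=\sum_i d(y_i,z_i)$. We write $Pf=\int f\,dP$. The cost $\mathrm{EMD}(P,Q)$ is the minimum of $\int d\,d\pi$ over couplings $\pi$ with first marginal $P$ and second marginal $Q$.

Logarithms are natural. $\Phi$ is the standard normal distribution function, and $\varphi_v$ is the centered normal density with variance $v$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. We write $a_n\asymp b_n$ when $c\le a_n/b_n\le C$. All estimates are for sufficiently large $n$.

### A. Classical tools

Besides Hoeffding's inequality, we use the following results.

* *Kantorovich duality* [18]. $\mathrm{EMD}(P,Q)$ is the supremum of $Qf-Pg$ over continuous $f,g$ with $f(z)-g(y)\le d(y,z)$.
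* *Gibbs inequality.* $P'g-\log Pe^g\le\mathcal D(P'\|P)$, with equality only for $P'\propto e^gP$.
* *Berry–Esseen theorem* [19]. Consider a sum of $n$ independent variables bounded by $B$, with total variance at least $vn$. Its distribution function is within $C(B,v)/\sqrt n$ of the normal one with the same mean and variance.
* *Local limit theorem* [19], [20]. Let $\Sigma$ be a sum of $n$ i.i.d. centered variables with finitely many values and variance $v>0$. Let $H$ be the group generated by the differences of these values. Then $\sqrt n\Pr(x\le\Sigma<x+\eta)=\eta\varphi_v(x/\sqrt n)+o(1)$ uniformly in $x$. This holds for every $\eta>0$ if $H$ is dense (the *non-lattice* case), and for the $\eta>0$ with $H=\eta\mathbb Z$ otherwise.
* *Esseen's expansion* [19]. In the non-lattice case, with third moment $\mu_3$ and $q=\Phi^{-1}(\alpha)$, the $\alpha$-quantile of $\Sigma$ is $\sqrt{nv}\,q+\mu_3(q^2-1)/(6v)+o(1)$.

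## III. The source identification game with known sources

### A. Definition of the game

*Defender's strategies.* A test is a Borel function $\phi:\mathcal X^n\to[0,1]$, giving the probability of acceptance. It has level $\alpha$ if $P_X^n\phi\ge1-\alpha$.

*Attacker's strategies.* The attacker observes $y^n\sim P_Y^n$ and produces, possibly at random, a sequence $z^n$ with $d_n(y^n,z^n)\le nL$.

*The payoff.* The false negative probability is $P_{fn}=\mathbb E\phi(z^n)$. We study

$$\beta_n(\alpha,L)=\inf_{\phi\text{ of level }\alpha}\ \sup_{\text{attacks}}P_{fn}.$$

The tests we construct are deterministic functions of the type, except for one randomized threshold in the lattice case of Theorem 2. With that exception, our results also hold for the smaller class of tests allowed in [1].

Call a measure $\nu$ on $\mathcal X^n$ *reachable* if it is the second marginal of a measure on $\{d_n\le nL\}$ whose first marginal is at most $P_Y^n$. The attacker can carry out this partial transport and leave the remaining mass untouched. Then $P_{fn}\ge\nu\phi$ for every test. Convex combinations of reachable measures are reachable.

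The exponent found in [1], [2] at level $e^{-n\lambda}$ is

$$\varepsilon(\lambda,L)=\inf\{\mathcal D(P\|P_Y):\ \mathcal D(Q\|P_X)\le\lambda,\ \mathrm{EMD}(P,Q)\le L\},$$

and $\varepsilon_0(L)=\varepsilon(0,L)$ is convex in $L$. Put $L_0=\inf\{L:\varepsilon_0(L)<\infty\}$. If $P_X\ll P_Y$, then $L_0=0$, as one sees by conditioning $P_X$ on $\{dP_X/dP_Y\le m\}$ for large $m$.

### B. Characterization of the exponent by transport potentials

Let $\mathcal F$ be the convex cone of triples $(f,g,s)$ with $f,g$ continuous, $s\ge0$, and

$$f(z)-g(y)\le s\,d(y,z)\quad\text{for all }y,z.$$

A pair $(y,z)$ is *tight* if equality holds. For $\theta\ge0$ define

$$J(f,g,s)=-\theta^{-1}\log P_Xe^{-\theta f}-\log P_Ye^g-sL,$$

where the first term means $P_Xf$ when $\theta=0$. A maximizer of $J$ on $\mathcal F$ is *normalized* if $P_Ye^g=1$ and

$$f(z)=\min_y[g(y)+sd(y,z)],\qquad g(y)=\max_z[f(z)-sd(y,z)].\tag{2}$$

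To a normalized maximizer we associate the probability measures $P=e^gP_Y$ and $Q\propto e^{-\theta f}P_X$, and the number $\lambda(\theta)=\mathcal D(Q\|P_X)$.

**Lemma 1.** *Let $\theta\ge0$ and $L_0<L<\mathcal{SM}$.*

(a) *Normalized maximizers exist. When $(\theta,L)$ ranges over a compact set, the tuples $(\theta,L,f,g,s)$ form a compact set in the uniform topology.*

(b) *We have $s>0$ and $\mathrm{EMD}(P,Q)=L$. Every optimal coupling $\pi$ of $P$ and $Q$ is carried by the tight pairs.*

(c) *The pair $(P,Q)$ is the unique minimizer of $\mathcal D(P'\|P_Y)+\theta^{-1}\mathcal D(Q'\|P_X)$ subject to $\mathrm{EMD}(P',Q')\le L$. For $\theta=0$, the second term is replaced by the constraint $Q'=P_X$, and $-s$ is a subgradient of $\varepsilon_0$ at $L$. In all cases,*
$$\varepsilon:=\varepsilon(\lambda(\theta),L)=Pg=Qf-sL.$$

The proof is in Appendix A. Define

$$S(z^n)=\sum_i\big(f(z_i)-Qf\big),\qquad G(y^n)=\sum_i g(y_i).$$

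Then $P_Y^n=e^{-G}P^n$ and $P_X^n=e^{-n\lambda(\theta)+\theta S}Q^n$. Moreover,

$$G(y^n)\ge n\varepsilon+S(z^n)+s\big(nL-d_n(y^n,z^n)\big),\tag{3}$$

with equality when every pair $(y_i,z_i)$ is tight.

## IV. The payoff up to a constant factor

**Assumption 1.** *The sources $P_X$ and $P_Y$ are mutually absolutely continuous, and one of the following holds:*

* *$\mathcal X$ is finite, the sources have full support, and $d(y,z)>0$ for $y\ne z$;*
* *$d$ satisfies the triangle inequality.*

Throughout this section Assumption 1 is in force. Constants are uniform for $(\theta,L)$ in compact subsets of $[0,\infty)\times(0,\mathcal{SM})$.

### A. The conditioned transport attack

By (3), each unit of unused budget costs the attacker a factor $e^{-s}$. He should therefore use only tight pairs and spend all but $O(1)$ of the budget. The next lemma shows that he has enough freedom to do so.

**Lemma 2.** *There are $v>0$ and an optimal coupling $\pi$ such that, for $(Y,Z)\sim\pi$,*
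$$\mathbb E\operatorname{Var}(d(Y,Z)\mid Y)\ge v,\qquad \mathbb E\operatorname{Var}(d(Y,Z)\mid Z)\ge v.$$

Since $f(Z)-g(Y)=sd(Y,Z)$, both $\operatorname{Var}_Qf$ and $\operatorname{Var}_Pg$ are at least $s^2v$. By Lemma 1, $s$ is bounded away from zero. Thus the following estimates apply to $S$ under $Q^n$ and to $G$ under $P^n$.

**Lemma 3.** *Let $\Sigma=\sum_{i\le n}\xi_i$ have independent terms bounded by $B$, mean $m$, and variance at least $vn$. The following hold with constants independent of the particular laws.*

(a) *$\Pr(x\le\Sigma\le x+1)\le C/\sqrt n$ for all $x$.*

(b) *Given $A,R>0$, there is $w$ such that $\Pr(x\le\Sigma<x+w)\ge A/\sqrt n$ whenever $|x-m|\le R\sqrt n$.*

(c) *There is $w$ such that $\Pr(x-w\le\Sigma\le x)\ge cn^{-1/2}e^{-C(x-m)^2/n}$ whenever $|x-m|\le cn$.*

(d) *Suppose $(\xi_i,\zeta_i)$ are i.i.d., where the $\zeta_i$ are centered vectors of fixed dimension bounded by $B$. Then, for all $x$ and all $r\ge0$,*
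$$\Pr\Big(x\le\Sigma\le x+1,\ \Big|\sum_i\zeta_i\Big|\ge r\sqrt n\Big)\le Cn^{-1/2}e^{-cr^2}.$$

These lemmas are proved in Appendices B and C. In our attack, the letters pass independently through the channel $\pi(dz\mid y)$, conditioned on the total distortion falling just below $nL$. Put

$$T(z^n)=n^{-1/2}\sum_i\big(\mathbb E[d(Y,Z)\mid Z=z_i]-L\big).$$

**Lemma 4.** *There are a reachable measure $\nu_0$ and a set $\mathcal G$ with $Q^n(\mathcal G^c)\le e^{-cn}$ such that*

$$\frac{d\nu_0}{dQ^n}\ge c\,e^{-n\varepsilon-S-CT^2}\quad\text{on }\mathcal G.\tag{4}$$

*Proof.* Under $\pi^n$, given either $y^n$ or $z^n$, the distortion $d_n$ is a sum of independent bounded terms. Let $\mathcal G_Y$ and $\mathcal G_Z$ be the sets of $y^n$ and $z^n$, respectively, for which its conditional variance is at least $vn/2$. By Lemma 2 and Hoeffding's inequality, their complements have probability at most $e^{-2an}$ for some $a>0$.

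Let $\mathcal W=\{nL-w\le d_n\le nL\}$, with $w$ from Lemma 3(c), and define

$$\mu=c_0\sqrt n\,e^{-G(y^n)}\,\mathbf 1_{\mathcal G_Y}(y^n)\,\mathbf 1_{\mathcal W}\;\pi^n.$$

By Lemma 3(a), $\pi^n(\mathcal W\mid y^n)\le C/\sqrt n$ on $\mathcal G_Y$. For small $c_0$, the first marginal of $\mu$ is therefore at most $e^{-G}P^n=P_Y^n$. Hence its second marginal $\nu_0$ is reachable. Equality in (3) gives

$$\frac{d\nu_0}{dQ^n}\ge c_0\sqrt n\,e^{-n\varepsilon-S-sw}\Big[\pi^n(\mathcal W\mid z^n)-\pi^n(y^n\notin\mathcal G_Y\mid z^n)\Big].$$

Let $\mathcal G$ consist of those $z^n\in\mathcal G_Z$ for which $T^2\le\eta n$ and the subtracted term is at most $e^{-an}$. By the inequalities of Hoeffding and Markov, $\mathcal G^c$ has exponentially small probability for each $\eta>0$.

The conditional mean of $d_n$ given $z^n$ is $nL+\sqrt n\,T$. For small $\eta$, Lemma 3(c) therefore gives, on $\mathcal G$,

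$$\pi^n(\mathcal W\mid z^n)\ge cn^{-1/2}e^{-CT^2}\ge2e^{-an}.$$

This proves (4). ∎

### B. Payoff of the game

**Theorem 1.** *Let Assumption 1 hold, and let $I\subset(0,\mathcal{SM})$ be a compact interval.*

1) *For every fixed $\alpha\in(0,1)$, uniformly in $L\in I$,*
$$-\log\beta_n(\alpha,L)=n\varepsilon_0(L)+\sqrt{nV}\,\Phi^{-1}(\alpha)+\tfrac12\log n+O(1),\tag{5}$$
*where $V=\operatorname{Var}_{P_X}f>0$ and $f$ is the potential for $\theta=0$.*

2) *If $\varepsilon(\lambda_0,\max I)>0$, then, uniformly in $L\in I$ and $0\le\lambda\le\lambda_0$,*
$$\beta_n\big(\Phi(-\sqrt{2n\lambda}),L\big)\asymp n^{-1/2}e^{-n\varepsilon(\lambda,L)}.\tag{6}$$

3) *Fix $L\in I$ and $\lambda>0$ with $\varepsilon(\lambda,L)>0$. Then $\lambda=\lambda(\theta)$ for some $\theta>0$, and*
$$\beta_n(e^{-n\lambda},L)\asymp n^{-(1+1/\theta)/2}e^{-n\varepsilon(\lambda,L)}.$$

In (6), $\lambda$ may depend on $n$ in any way. The iterated limit of [1, Theorem 3] is thus replaced by one estimate covering all the intermediate regimes.

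*Proof.* Let $\alpha_n(t)=P_X^n(S<t)$. We first show that, for each fixed $R$, uniformly in $|t|\le R\sqrt n$,

$$\beta_n(\alpha_n(t),L)\asymp n^{-1/2}e^{-n\varepsilon-t}.\tag{7}$$

*Upper bound in (7).* Accept when $S\ge t$. By (3), a successful attack requires $G\ge n\varepsilon+t$. Summing Lemma 3(a) over unit intervals gives

$$P_{fn}\le\int_{G\ge n\varepsilon+t}e^{-G}dP^n\le Cn^{-1/2}e^{-n\varepsilon-t}.$$

*Lower bound in (7).* A test of level $\alpha_n(t)$ satisfies

$$\int_{S<t}\phi\,dP_X^n\ge\int_{S\ge t}(1-\phi)\,dP_X^n.$$

The density $dP_X^n/dQ^n$ is nondecreasing in $S$, so the same inequality holds for $Q^n$. By Lemma 3(b), there is a constant $w$ such that

$$\int_{S<t+w}\phi\,dQ^n\ge Q^n(t\le S<t+w)\ge3/\sqrt n.$$

Let $C_0$ be the constant in the exponent of (4). Splitting according to the integer part $j$ of $t+w-S$, we obtain from Lemma 3(d)

$$Q^n\big(S<t+w,\ S+C_0T^2>t+w+r\big)\le Cn^{-1/2}\sum_{j\ge0}e^{-c(r+j)}.$$

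This is at most $1/\sqrt n$ for a large constant $r$. Also $Q^n(\mathcal G^c)\le1/\sqrt n$. The $Q^n$-integral of $\phi$ over $\mathcal G\cap\{S+C_0T^2\le t+w+r\}$ is therefore at least $1/\sqrt n$. Now (4) yields $\nu_0\phi\ge cn^{-1/2}e^{-n\varepsilon-t}$, which proves (7).

Since $\beta_n$ is monotone in the level, it remains to locate the threshold $t$ within $O(1)$.

*Part 1.* Take $\theta=0$ and $t_0=\sqrt{nV}\Phi^{-1}(\alpha)$. The Berry–Esseen theorem gives $\alpha_n(t_0-C)\le\alpha\le\alpha_n(t_0+C)$.

*Part 2.* By the compactness and uniqueness in Lemma 1, $\lambda(\theta)$ is continuous, with $\lambda(0)=0$. Truncating $dP_Y/dP_X$ gives a law $Q_1$ with $\mathcal D(Q_1\|P_X)<\infty$ and $\mathrm{EMD}(P_Y,Q_1)\le\min I$. By Lemma 1(c),

$$\varepsilon(\lambda(\theta),L)\le\mathcal D(Q_1\|P_X)/\theta.$$

Hence $\lambda(\theta_0)>\lambda_0$ for some $\theta_0$ independent of $L\in I$. Each $\lambda\in[0,\lambda_0]$ thus equals $\lambda(\theta)$ for some $\theta\le\theta_0$. For this $\theta$, put

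$$a(t)=e^{n\lambda}\alpha_n(t)=\int_{S<t}e^{\theta S}dQ^n,\qquad M(x)=e^{x^2/2}\Phi(-x)=\int_0^\infty e^{-xu}\varphi_1(u)\,du.$$

With $a^*=M(\sqrt{2n\lambda})$, we must show that $a(-C)\le a^*\le a(C)$.

Let $V_u$ be the variance of $f$ under the law proportional to $e^{-uf}P_X$. The function $x\mapsto e^{\theta x}\mathbf 1_{x<0}$ has total variation at most 2, so the Berry–Esseen theorem gives

$$a(0)=M(\theta\sqrt{nV_\theta})+O(n^{-1/2}).$$

Since $f$ is bounded, $\lambda=\int_0^\theta uV_u\,du=\frac12\theta^2V_\theta\,e^{O(\theta)}$. The two arguments of $M$ are therefore at least $c\theta\sqrt n$ and differ by at most $C\theta^2\sqrt n$. As $|M'(x)|\le x^{-2}$, we obtain $|a(0)-a^*|\le C_1/\sqrt n$.

By Lemma 3(b), choose $w$ so that $S$ falls in each of $[-w,0)$ and $[0,w)$ with $Q^n$-probability at least $eC_1/\sqrt n$. If $\theta\le1/w$, then $a(-w)\le a^*\le a(w)$. If $\theta\ge1/w$, then $a^*\asymp n^{-1/2}$, and Lemma 3(a),(b) give

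$$a(t)\asymp n^{-1/2}e^{\theta t}\qquad(|t|\le\sqrt n).\tag{8}$$

The claim follows in this case too.

*Part 3.* The existence of $\theta$ follows as above, with $I=\{L\}$. Estimate (8) holds for every fixed $\theta>0$. It shows that $a(t)$ crosses 1 at $t=(\log n)/(2\theta)+O(1)$. ∎

### C. Attacks under both hypotheses

In [3], the attacker has a budget $L'$ under $P_X$ and a budget $L''$ under $P_Y$. The level must hold against every attack.

**Corollary 1.** *Let $\mathcal X$ be finite, the sources have full support, and $d$ be a metric. Then Theorem 1 holds for this game with $L=L'+L''$.*

*Proof.* Given a test $\phi$ for our game, put $\phi'(z^n)=\max\{\phi(x^n):d_n(x^n,z^n)\le nL'\}$. This preserves the level. By the triangle inequality, it does not increase $P_{fn}$.

Conversely, given $\phi'$, put $\phi(x^n)=\min\{\phi'(z^n):d_n(x^n,z^n)\le nL'\}$, which again preserves the level. Suppose $d_n(y^n,x^n)\le nL-\Delta$. Replace letters of $x^n$ by those of $y^n$ for as long as the distance from $x^n$ stays at most $nL'$. The result is within $nL''$ of $y^n$. The value is thus at least that of our game with total budget $nL-\Delta$. Lowering the window $\mathcal W$ by $\Delta$ changes only the constants in Lemma 4, so the lower bounds still apply. ∎

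## V. The exact payoff for finite alphabets

### A. Statement

Assume the first alternative of Assumption 1, and take $\theta=0$, so that $Q=P_X$. The tight pairs are the edges of a bipartite graph on two copies of $\mathcal X$. Let $H_f$ be the group generated by the differences of $f$ within connected components of this graph, and define $H_g$ likewise. We call the game *regular* if both of the following hold.

* **(R1)** The support of some optimal coupling $\pi$ has the same connected components as the tight graph.
* **(R2)** One of two arithmetic conditions holds:
  * (i) $H_f$ and $H_g$ are dense in $\mathbb R$. We then set $\ell_n=nL$.
  * (ii) $d$ is integer-valued, $H_f=H_g=s\mathbb Z$, and either $f$ is non-lattice or the tight graph is connected. We then set $\ell_n=\lfloor nL\rfloor$.

**Property 1.** *Let $\mathcal X=\{1,\dots,k\}$, and let $d$ be the Hamming distortion or $|y-z|^p$ for an integer $p\ge1$. The game is regular for Lebesgue-almost every $(P_X,P_Y,L)$ with $0<L<\mathcal{SM}$.*

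The proof is in Appendix D. For $(Y,Z)\sim\pi$, let $K$ be the component containing the edge $(Y,Z)$. It is determined by $Y$ alone and by $Z$ alone. Set

$$W_f=\mathbb E\operatorname{Var}(f(Z)\mid K),\qquad W_g=\mathbb E\operatorname{Var}(g(Y)\mid K),\qquad h=f(Z)-\mathbb E[g(Y)\mid K].$$

Both $W_f$ and $W_g$ are positive by (R2). With $q=\Phi^{-1}(\alpha)$, define

$$\bar\psi=\frac12\log\frac{W_g}{W_f}+\frac12\left(\frac{\operatorname{Var}h}{W_g}-1\right)+\frac{q^2-1}{2V}\left(\frac{\operatorname{Cov}(f(Z),h)^2}{W_g}-W_f\right).\tag{9}$$

Finally, let $\beta_n^0(\alpha)$ be the minimum of $\int\phi\,e^{-\sum_i f(z_i)}dP_X^n$ over tests of level $\alpha$. This is an ordinary Neyman–Pearson problem between two product measures.

**Theorem 2.** *For a regular game with $0<L<\mathcal{SM}$ and fixed $\alpha\in(0,1)$,*

$$\beta_n(\alpha,L)=(1+o(1))\,e^{s\ell_n-\bar\psi}\,\beta_n^0(\alpha).\tag{10}$$

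*If $f$ is non-lattice, with third central moment $\mu_3$ under $P_X$, then*

$$\begin{aligned}-\log\beta_n(\alpha,L)={}&n\varepsilon_0(L)+\sqrt{nV}\,q+\tfrac12\log(2\pi nV)+\frac{q^2}{2}\\&+\frac{\mu_3(q^2-1)}{6V}+\bar\psi+s(nL-\ell_n)+o(1).\end{aligned}\tag{11}$$

### B. Proof of Theorem 2

The minimum defining $\beta_n^0$ is attained by a test $\phi_0=\mathbf 1_{S>t}+\omega\mathbf 1_{S=t}$ with $P_X^n\phi_0=1-\alpha$. Its threshold satisfies $t/\sqrt n\to x:=\sqrt Vq$. Put

$$e_n=n\varepsilon_0(L)+s(nL-\ell_n),\qquad \tilde S=G-e_n,$$

$$\hat\beta_n=\sqrt n\,e^{e_n+t}\beta_n(\alpha,L),\qquad \hat\beta_n^0=\sqrt n\int\phi_0e^{t-S}dP_X^n.$$

By Lemma 3, $\hat\beta_n^0\asymp1$. Thus (10) is equivalent to $\hat\beta_n=e^{-\bar\psi}\hat\beta_n^0+o(1)$.

For a sequence on either side of the graph, count its letters in each component. Let $U$ be this vector of counts, minus $n$ times the law of $K$, divided by $\sqrt n$. It has the same law under $P_X^n$ and under $P^n$, and this law converges to a Gaussian law $\mathcal N$.

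*Step 1: which attacks are possible.* Let $\sigma>0$ be a lower bound for $sd-f+g$ on the non-tight pairs. Suppose $d_n(y^n,z^n)\le nL$, so that $d_n\le\ell_n$. If $y_i$ and $z_i$ lie in different components for exactly $j$ indices, then

$$\tilde S(y^n)\ge S(z^n)+\sigma j,\qquad |U(y^n)-U(z^n)|\le2j/\sqrt n.\tag{12}$$

For a converse, call $y^n$ and $z^n$ *typical* if their types are within a small fixed distance of $P$ and $P_X$. For typical sequences we claim that

$$U(y^n)=U(z^n),\ \ \tilde S(y^n)\ge S(z^n)\quad\Longrightarrow\quad d_n\le\ell_n\ \text{ after permuting }z^n.\tag{13}$$

Indeed, the two types give the same mass to each component. By (R1), we can perturb $\pi$ along a spanning forest of its support and obtain a coupling of the types carried by tight pairs. The perturbation is small, so the entries stay nonnegative. Transportation polytopes with integer marginals have integer vertices, so such a coupling can be realized by a permutation. Equality in (3) then gives $s(\ell_n-d_n)=\tilde S-S\ge0$.

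*Step 2: local limits.* Let $\bar f$ and $\bar g$ be the vectors of conditional means of $f(Z)$ and $g(Y)$ given $K$. Define

$$\gamma_f(u)=\varphi_{W_f}(x-\bar f\cdot u),\qquad\gamma_g(u)=\varphi_{W_g}(x-\bar g\cdot u),\qquad\psi=\log(\gamma_f/\gamma_g).$$

Take any $\eta>0$ in case (i), and $\eta=s$ in case (ii). Uniformly over bounded attainable $u$ and half-open intervals $\mathcal J$ of length $\eta$ at bounded distance from $t$,

$$\begin{aligned}\sqrt n\,P_X^n(S\in\mathcal J\mid U=u)&=\eta\gamma_f(u)+o(1),\\ \sqrt n\,P^n(\tilde S\in\mathcal J\mid U=u)&=\eta\gamma_g(u)+o(1).\end{aligned}\tag{14}$$

To see this, condition on the component of every letter. Then $S$ is a sum of independent terms with mean $\sqrt n\,\bar f\cdot u$ and variance $nW_f+O(\sqrt n)$. Form $\lfloor cn\rfloor$ blocks, each with one letter from every component. The block sums are i.i.d. with difference group $H_f$, so the local limit theorem applies to their total. The remaining letters obey the central limit theorem. Convolution gives the first line of (14), and the second is proved in the same way.

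In case (ii), given $U=u$, the variables $S$ and $\tilde S$ lie in one and the same coset of $s\mathbb Z$. This is because $f(z)-g(y)\in s\mathbb Z$ within each component and $\ell_n$ is an integer.

Suppose now that $f$ is non-lattice. Let $F(r,u)$ be continuous almost everywhere for $dr\otimes\mathcal N$, with $|F|\le Ce^{-|r|}$. Then

$$\sqrt n\int F(S-t,U)\,dP_X^n\ \longrightarrow\ \iint F(r,u)\,dr\,\gamma_f(u)\,\mathcal N(du),\tag{15}$$

and likewise with $\tilde S,P^n,\gamma_g$.

By Lemma 3(a),(d) and approximation, it suffices to check (15) for continuous $F$ of compact support. In case (i), use (14) and let $\eta\to0$. In case (ii), (14) reduces the claim to showing that $S-t$ modulo $s$ is asymptotically uniform and independent of $U$. For an integer $m\ne0$ and a fixed vector $\xi$, the expectation of $\exp(2\pi imS/s+i\xi\cdot U)$ is the $n$th power of a one-letter factor. The modulus of that factor tends to $|P_Xe^{2\pi imf/s}|<1$. These Fourier coefficients therefore vanish in the limit, as required. The statement for $\tilde S$ follows because its coset is the same function of $U$.

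We also need the Gaussian identities

$$\gamma:=\int\gamma_f\,d\mathcal N=\varphi_V(x),\qquad\int\psi\,\gamma_f\,d\mathcal N=\gamma\bar\psi.\tag{16}$$

Let $u\sim\mathcal N$, and let $N$ be an independent standard normal variable. Then $\bar f\cdot u+\sqrt{W_f}N$ has variance $V$, which gives the first identity. Conditioning on this variable being $x$ gives $u$ the law $\gamma_f\mathcal N/\gamma$. Under that law, Gaussian regression yields

$$\mathbb E(x-\bar f\cdot u)^2=W_f+(q^2-1)\frac{W_f^2}{V},\qquad \mathbb E(x-\bar g\cdot u)^2=\operatorname{Var}h+(q^2-1)\frac{\operatorname{Cov}(f(Z),h)^2}{V}.$$

Substitution in $\psi$ gives (9) and the second identity. In particular, by (15), $\hat\beta_n^0\to\gamma$ when $f$ is non-lattice.

*Step 3: the test.* Let $f$ be non-lattice, and let $\chi$ be a bounded Lipschitz function with $\int\chi\gamma_f\,d\mathcal N>0$. Accept when

$$S+\chi(U)\ge t.$$

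Applying (15) to $\mathbf 1_{r+\chi(u)\ge0}-\mathbf 1_{r\ge0}$ shows that this test has level $\alpha$ for large $n$. By (12), for large $n$ a successful attack requires $\tilde S(y^n)+\chi(U(y^n))\ge t$. Since $P_Y^n=e^{-e_n-\tilde S}P^n$, the second form of (15) gives

$$\limsup_n\hat\beta_n\le\int e^\chi\gamma_g\,d\mathcal N.$$

Take $\chi(u)=\psi(u)\zeta(u/R)-\bar\psi+\delta$, where $\delta>0$ and $\zeta$ is a compactly supported Lipschitz cutoff with values in $[0,1]$, equal to 1 near the origin. By (16), this choice is admissible for large $R$. Let $R\to\infty$ and then $\delta\to0$. Dominated convergence gives $\limsup\hat\beta_n\le e^{-\bar\psi}\gamma$.

If $f$ is lattice, the tight graph is connected, so $U=0$ and $\psi(0)=\bar\psi$. Use the test $\phi_0$, which is nondecreasing in $S$. Then (12), (14) and Lemma 3(a) give $\hat\beta_n\le e^{-\bar\psi}\hat\beta_n^0+o(1)$.

*Step 4: the attack.* Fix a small $\delta>0$ and a large $R$. In case (i), take $\eta=\delta/2$. Partition the line into half-open intervals $\mathcal J$ of length $\eta$. Put $\mathcal J^+=\mathcal J+\eta$ in case (i), and $\mathcal J^+=\mathcal J$ in case (ii).

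Consider each pair $(u,\mathcal J)$ with $|u|\le R$ and $\mathcal J$ meeting $[t-R,t+R]$. Move the $P_Y^n$-mass of the typical sequences with $U=u$ and $\tilde S\in\mathcal J^+$ onto the typical sequences with $U=u$ and $S\in\mathcal J$, in proportion to $P_X^n$. This is possible by (13), because both measures are invariant under permutations. Distinct pairs use disjoint mass, so we obtain a reachable measure $\nu_1$.

These cells have probability at least $n^{-C}$ under $P^n$ and $P_X^n$, whereas the atypical sequences have exponentially small probability. Within a pair of cells, $\tilde S-S\le\delta$. By (14), on the typical part of the box $\mathcal B=\{|S-t|\le R,\ |U|\le R\}$,

$$\frac{d\nu_1}{dP_X^n}\ge(1-o(1))\,e^{-e_n-S-\delta-\psi(U)}.$$

Use the attack $\nu=(1-\delta)\nu_1+\delta\nu_0$, with $\nu_0$ from Lemma 4. Put $\rho=e^{e_n+t}\,d\nu/dP_X^n$ and $\kappa=(1-3\delta)e^{-\bar\psi}$. Every test of level $\alpha$ has $P_X^n\phi\ge P_X^n\phi_0$, and $\phi\rho+\kappa(1-\phi)\ge\min(\rho,\kappa)$. Therefore

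$$\hat\beta_n\ge\sqrt n\int\big[\min(\rho,\kappa)-\kappa(1-\phi_0)\big]\,dP_X^n.\tag{17}$$

The integrand is at least $-\kappa$, and it is negative only if $S\le t$ and $\rho<\kappa$. The atypical sequences and the set $\mathcal G^c$ thus cause a loss of $o(1)$. On $\mathcal G$, (4) shows that a negative integrand requires $0\le t-S\le CT^2+C$, with constants depending on $\delta$ but not on $R$. By Lemma 3(d), the complement of $\mathcal B$ contributes at least $-C(e^{-cR}+Re^{-cR^2})-o(1)$ to (17).

On the typical part of $\mathcal B$, the integrand is at least

$$\kappa\big[\min(e^{t-S+\bar\psi-\psi(U)},1)-1+\phi_0\big].\tag{18}$$

In the lattice case, (18) equals $\kappa\phi_0e^{t-S}$. Letting $R\to\infty$ and using Lemma 3(a), we get $\hat\beta_n\ge\kappa\hat\beta_n^0-o(1)$.

In the non-lattice case, apply (15) and let $R\to\infty$. For every real $b$,

$$\int\big[\min(e^{b-r},1)-\mathbf 1_{r\le0}\big]dr=1+b,$$

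and the integral of the absolute value is at most $1+|b|$. By (16),

$$\liminf_n\hat\beta_n\ge\kappa\int(1+\bar\psi-\psi)\gamma_f\,d\mathcal N=\kappa\gamma.$$

Letting $\delta\to0$ proves (10). Formula (11) follows from $\hat\beta_n\to e^{-\bar\psi}\gamma$ and Esseen's expansion of $t$. ∎

## VI. Extension to arbitrary sources and distortions

### A. The second-order term

We now drop Assumption 1. This admits every pair of finite sources considered in [1], as well as compactly supported continuous sources under squared error.

For $L_0<L<\mathcal{SM}$, let $s_+=-\varepsilon_0'(L^-)$ and $s_-=-\varepsilon_0'(L^+)$. Approach $L$ from either side and apply Lemma 1 with $\theta=0$. Compactness gives normalized maximizers $(f_\pm,g_\pm,s_\pm)$ at $L$. They share the same $P$. Hence $g_+=g_-=:g$ almost surely under $P_Y$, and an optimal coupling $\pi$ is tight for both.

Let $(N_-,N_+)$ be a centered Gaussian vector with the covariance of $(f_-,f_+)$ under $P_X$. Let $q_\alpha$ be the $\alpha$-quantile of $\max(N_-,N_+)$.

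**Theorem 3.** *For arbitrary $P_X,P_Y$, every $L_0<L<\mathcal{SM}$ and every $\alpha\in(0,1)$,*

$$-\log\beta_n(\alpha,L)=n\varepsilon_0(L)+\sqrt n\,q_\alpha+o(\sqrt n).$$

*If $\varepsilon_0$ is differentiable at $L$, then $q_\alpha=\sqrt{\operatorname{Var}_{P_X}f_+}\;\Phi^{-1}(\alpha)$.*

*Proof.* Fix $\eta>0$. The support of $\max N_\pm$ is connected, so

$$\Pr(\max N_\pm\le q_\alpha-\eta)<\alpha<\Pr(\max N_\pm<q_\alpha+\eta).\tag{19}$$

*The test.* Let $S_\pm$ be the centered sums of $f_\pm$, and accept when $\max S_\pm\ge\sqrt n(q_\alpha-\eta)$. By (19), this test has level $\alpha$ for large $n$. By (3), success requires $G\ge n\varepsilon_0(L)+\sqrt n(q_\alpha-\eta)$ almost surely. Since $P_Y^ne^G=1$, Markov's inequality gives the desired upper bound on $\beta_n$.

*The attack.* We use $\pi$ on most letters and correct the distortion on the last $m=\lceil R\sqrt n\rceil$ letters, with $R$ chosen below. Put $k=n-m$ and

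$$A_n=n^{-1/2}\sum_{i\le k}\big(g(y_i)-\varepsilon_0(L)\big),\qquad B_n=n^{-1/2}\sum_{i\le k}\big(d(y_i,z_i)-L\big).$$

Under $\pi^k$, this pair has a Gaussian limit $(A,B)$ that does not depend on $R$. By tightness of $\pi$, we may take $N_\pm=A+s_\pm B$.

Let $\delta=\eta/(2s_+)$ and $I_b=[b-2\delta,b-\delta)$. By (19), there is a finite set $\Lambda$ of consecutive multiples of $\delta$ such that

$$\liminf_n\ \pi^k\Big(\max_\pm(A_n+s_\pm B_n)<q_\alpha+\eta,\ B_n\in\bigcup_{b\in\Lambda}I_b\Big)>\alpha.\tag{20}$$

Choose $R$ so large that, for all $b\in\Lambda$, the level $L_b=L-b/R$ lies in $(L_0,\mathcal{SM})$ and

$$R\big(\varepsilon_0(L_b)-\varepsilon_0(L)\big)\le\max_\pm s_\pm b+\eta.$$

Let $\pi_b$ and $g_b$ be an optimal coupling and potential at $L_b$, and put $\mu_b=\pi^k\otimes\pi_b^m$. Let $\Omega_b$ be the event that $B_n\in I_b$, that $\max_\pm(A_n+s_\pm B_n)<q_\alpha+\eta$, and that

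$$\sum_{i>k}d(y_i,z_i)\le mL_b+\tfrac\delta2\sqrt n,\qquad\sum_{i>k}g_b(y_i)\le m\varepsilon_0(L_b)+\eta\sqrt n.$$

The last two conditions hold with probability tending to one, by the law of large numbers.

On $\Omega_b$ we have $d_n\le nL-\frac\delta2\sqrt n+O(1)\le nL$. Also, on $\Omega_b$, the log-density of the first marginal of $\mu_b$ with respect to $P_Y^n$ is at most

$$n\varepsilon_0(L)+\sqrt n\Big(\max_\pm(A_n+s_\pm b)+2\eta\Big)+O(1)\ \le\ \tau:=n\varepsilon_0(L)+\sqrt n(q_\alpha+5\eta).$$

Let $\nu$ be the second marginal of $\sum_b\mathbf 1_{\Omega_b}\mu_b$. These two bounds show that $e^{-\tau}\nu/|\Lambda|$ is reachable.

The events $\{B_n\in I_b\}$ are disjoint and depend only on the first $k$ pairs, and each $\pi_b$ has second marginal $P_X$. Hence $\nu\le P_X^n$. By (20), $\nu$ has mass at least $\alpha+c$. Every test of level $\alpha$ therefore has $\nu\phi\ge c$, and $\beta_n\ge ce^{-\tau}/|\Lambda|$. Letting $\eta\to0$ proves the expansion.

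Finally, if $s_+=s_-$, tightness gives $f_+=f_-$ almost surely under $P_X$. ∎

### B. Two examples

Both examples use $\mathcal X=\{0,1,2,3\}$. They show that the absolute continuity in Assumption 1 cannot be omitted.

*1) A non-Gaussian second-order term.* Let $d=(y-z)^2$, and let $P_X$ be uniform on $\{1,3\}$. Let $P_Y(0)=p$ and $P_Y(1)=1-p$, with $\ell=\log\frac p{1-p}>0$. A law on $\{0,1\}$ with $P(0)=r$ has $\mathrm{EMD}(P,P_X)=\max(r+2,5r)$.

At $L=5/2$ the optimum is $r=1/2$, with $s_+=\ell$ and $s_-=\ell/5$. The pairs $(0,1)$ and $(1,3)$ are tight, so $f_\pm(3)-f_\pm(1)=\ell+3s_\pm$. Hence

$$q_\alpha=\begin{cases}\frac45\ell\,\Phi^{-1}(\alpha),&\alpha\le\frac12,\\[2pt] 2\ell\,\Phi^{-1}(\alpha),&\alpha\ge\frac12.\end{cases}$$

*2) A larger third-order term.* Let $d=|y-z|$ and $P_X=(\frac23,0,0,\frac13)$, and let $P_Y$ be uniform. For $L$ near $1/4$, take

$$P=\big(\tfrac23(1-L),\tfrac23L,\tfrac13L,\tfrac13(1-L)\big),\qquad f=g=\log(4P),\qquad s=\log\tfrac{1-L}L.$$

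Then $(f,g,s)\in\mathcal F$, $\mathrm{EMD}(P,P_X)=L$ and $J=\mathcal D(P\|P_Y)$. By (21) below, these choices are optimal. In terms of binary divergences, $\varepsilon_0(L)=\mathcal D(\frac23\|\frac12)+\mathcal D(L\|\frac12)$. Also $V=\frac29\log^22$.

Fix $L=1/4$. Accept the sequences in $\{0,3\}^n$ with at least $k_n$ zeros. By the Berry–Esseen theorem, this test has level $\alpha$ for some $k_n=\frac23n+\sqrt{2n/9}\,\Phi^{-1}(\alpha)+O(1)$.

Let $A$ count the letters of $y^n$ in $\{0,1\}$, and let $B$ count those in $\{1,2\}$. These are independent binomial $(n,\frac12)$ variables. A successful attack requires $B+(k_n-A)^+\le n/4$. Comparing consecutive binomial probabilities gives

$$\begin{aligned}P_{fn}&\le\sum_{j\ge0}\Pr(A\ge k_n-j)\Pr(B\le n/4-j)\\&\le C\Pr(A=k_n)\Pr(B=\lfloor n/4\rfloor)\sum_{j\ge0}(5/2)^j3^{-j}.\end{aligned}$$

By Stirling's formula,

$$-\log\beta_n(\alpha,L)\ge n\varepsilon_0(L)+\sqrt{nV}\Phi^{-1}(\alpha)+\log n-C.$$

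Thus (5) fails, although $d$ is a metric and $P_X\ll P_Y$.

## VII. Conclusions

Below the security margin, the false negative probability can be computed with the precision familiar from tests without an attacker. Under Assumption 1, a threshold on a sum of transport potentials is optimal up to a constant factor. For regular finite games, a quadratic correction in the component counts gives the exact constant.

We have not determined the third-order term for continuous sources under squared error, nor the exact constant for finite games that are not regular. The corresponding questions for the game with training data also remain open.

## Appendix

### A. Proof of Lemma 1

For $(f,g,s)\in\mathcal F$ we have $Q'f-P'g\le s\,\mathrm{EMD}(P',Q')$. Two applications of the Gibbs inequality give

$$J(f,g,s)\le\mathcal D(P'\|P_Y)+\theta^{-1}\mathcal D(Q'\|P_X)+s\big(\mathrm{EMD}(P',Q')-L\big).\tag{21}$$

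For $\theta=0$, take $Q'=P_X$ and omit the middle term.

(a) Since $L>L_0$, some $P'$ has $\mathcal D(P'\|P_Y)<\infty$ and $\mathrm{EMD}(P',P_X)<L$. By (21), $s$ is bounded on $\{J\ge0\}$, uniformly over compact parameter sets. This set contains the zero triple.

Replace $f$, and then $g$, by the expressions in (2). This does not decrease $J$, and the resulting pair satisfies both identities. Adding a common constant gives $P_Ye^g=1$. The functions obtained are equicontinuous and bounded by $2s\Delta$. Since $J$ is jointly continuous in $(\theta,L,f,g,s)$, the Arzelà–Ascoli theorem gives existence and compactness.

(b) Differentiate $J$ at a maximizer in a direction $(f',g',1)\in\mathcal F$. This gives $Qf'-Pg'\le L$, so $\mathrm{EMD}(P,Q)\le L$ by Kantorovich duality. Differentiating along the ray through the maximizer gives $Qf-Pg=sL$.

If $s=0$, then $\max f\le\min g$ and $Qf=Pg$. Both functions are then almost surely constant, so $P=P_Y$ and $Q=P_X$. This contradicts $L<\mathcal{SM}$. Hence $s>0$. For any optimal coupling,

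$$sL=Qf-Pg\le s\int d\,d\pi\le sL,$$

which proves (b).

(c) Equality holds in (21) at $(P',Q')=(P,Q)$, and the equality case of the Gibbs inequality gives uniqueness. The formula for $\varepsilon$ follows by restricting to $\mathcal D(Q'\|P_X)\le\lambda(\theta)$. For $\theta=0$, (21) also gives $\varepsilon_0(L)\le\varepsilon_0(L')+s(L'-L)$ for every $L'$. ∎

### B. Proof of Lemma 2

*Finite alphabets.* Let $\pi$ be any optimal coupling. Since $L>0$, it charges some off-diagonal pair. Every such pair satisfies

$$g(y)<g(y)+sd(y,z)=f(z)\le g(z).$$

Choose a charged off-diagonal pair $(y,z)$ with $g(y)$ minimal. No other symbol sends mass to $y$, so $\pi(y,y)=Q(y)>0$. Given $Y=y$, the distortion thus takes both the value zero and a positive value.

Choosing instead a pair with $g(z)$ maximal gives $\pi(z,z)=P(z)>0$, and the same conclusion holds given $Z=z$. Both expected conditional variances are therefore positive. They are continuous on the compact set of optimal couplings of the pairs $(P,Q)$ under consideration, which gives uniformity.

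*Triangle inequality.* In Kantorovich duality we may now take $f=g$, so the transport cost depends only on $Q-P$. Hence some optimal coupling leaves the common mass $\min(P,Q)$ in place.

For this coupling, put $r(y)=\min(1,\frac{dQ}{dP}(y))$ and $m(y)=\mathbb E[d\mid Y=y]$. Given $Y=y$, the distortion is zero with probability at least $r(y)$. Therefore $\operatorname{Var}(d\mid Y=y)\ge r(y)m(y)^2$. Since $Pm=L$, for every $\eta>0$,

$$\mathbb E\operatorname{Var}(d\mid Y)\ge\eta\big(L^2-\Delta^2P(r<\eta)\big).$$

The potentials are uniformly bounded, so $P\le CP_Y$ and $dQ/dP\ge c\,dP_X/dP_Y$. The last density is positive almost surely. Thus $P(r<\eta)\to0$ uniformly as $\eta\to0$, which proves the first bound. Exchanging the two marginals proves the second. ∎

### C. Proof of Lemma 3

Parts (a) and (b) follow from the Berry–Esseen theorem. In (b), the normal probability is at least $c_Rw/\sqrt n$ for large $n$, while the error is $C/\sqrt n$ with $C$ independent of $w$.

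For (c), tilt each variable by $e^{u\xi_i}$, with $|u|\le1$. Each density ratio is at least $e^{-2B}$, so the tilted sum has variance at least $e^{-2B}vn$. This variance is the derivative of the tilted mean. If $|x-m|\le cn$, some $u$ with $|u|\le C|x-m|/n$ therefore makes the mean equal to $x$.

By (b), the tilted probability of $[x-w,x]$ is at least $n^{-1/2}$ for a suitable $w$. Jensen's inequality gives $\mathbb Ee^{u\Sigma}\ge e^{um}$. Undoing the tilt on that interval thus multiplies the probability by at least $e^{-u(x-m)-w}$, which proves (c).

For (d), split the indices into two halves. On the event in question, the sum of the $\zeta_i$ over one half has norm at least $r\sqrt n/2$. By Hoeffding's inequality, this has probability at most $Ce^{-cr^2}$. Condition on that half and apply (a) to the other. ∎

### D. Proof of Property 1

We may assume that both sources have full support. Since $d$ is integer-valued, $H_f\subseteq s\mathbb Z$. By Appendix B, there are tight pairs $(y,y)$ and $(y,z)$ with $z\ne y$. For the Hamming distortion, this gives $s\in H_f$.

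For $|y-z|^p$, suppose $z>y$, the other case being symmetric. Convexity gives the Monge inequality

$$d(y_1,z_1)+d(y_2,z_2)\le d(y_1,z_2)+d(y_2,z_1)\qquad(y_1\le y_2,\ z_1\le z_2).$$

If the two pairs on the right are tight, so are those on the left. Choose $y'$ with $(y',y+1)$ tight. Combine this pair with $(y,z)$ if $y'\ge y$, and with $(y,y)$ if $y'<y$. In both cases $(y,y+1)$ is tight, so $f(y+1)-f(y)=s$. Hence $H_f=s\mathbb Z$, and symmetrically $H_g=s\mathbb Z$.

It remains to count dimensions. Fix a tight graph with $m$ components and a support graph with $m'\ge m$ components. There are finitely many choices.

Up to a common additive constant, $(f,g)$ is a linear function of $s$ and of $m-1$ offsets between components. The laws $P$ and $P_X$ give equal mass to each of the $m'$ components, so they range over a set of dimension $2k-1-m'$. The remaining parameters are smooth functions of these data:

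$$P_Y\propto e^{-g}P,\qquad L=(P_Xf-Pg)/s.$$

The corresponding triples $(P_X,P_Y,L)$ therefore lie in a smooth image of a set of dimension $2k-1-(m'-m)$. The parameter space has dimension $2k-1$. Thus (R1) fails only on a null set.

Finally, suppose that $m\ge2$ and $f$ is lattice. Since $s\in H_f$, a difference of $f$ between two components must be a rational multiple of $s$. Each of these countably many relations lowers the dimension by one. Hence (R2) also fails only on a null set. ∎
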